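# A Short Proof of the Two-Sided Surrogate Bound for Continuous-Discrete Kalman Filtering with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous-discrete Kalman filter on a finite horizon, with positive definite initial covariance and independent Poisson measurement arrivals at deterministic rates. Choe and Han showed that its mean covariance lies between the inverse of an information-form surrogate and a covariance-form surrogate. We give a shorter proof. Both surrogate comparisons follow from one lemma, which is proved by differentiating a scalar quadratic form along a vector propagated backward through the arrivals. The rest consists of completing three squares. The proof uses no equation for the mean, no operator convexity, no invariance theorem and no moment assumption. It covers constant coefficients, and also deterministic time-varying coefficients under an integrability condition.

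## I. Introduction

When sensors report at random times, the error covariance of a continuous-discrete Kalman filter (CD-KF) is a random process, and its mean does not in general obey a closed equation. Offline schedule design therefore relies on deterministic surrogates, which must then be compared with the true mean.

The closest work is that of Choe and Han [1], who prove the two-sided comparison studied here for Poisson arrivals. The covariance-form surrogate and the upper bound are due to Ahdab, Leth and Tan [2, Prop. 6.1], and the single-sensor equation appears in the work of Tanwani and Yufereva [3]. The proof in [1] derives the mean dynamics by Dynkin's formula under a moment assumption, and signs the Jensen gaps using the Loewner convexity of the Kalman correction. It then checks two tangent-cone conditions, applies Nagumo's theorem, and concludes by operator convexity of the inverse. Related arguments also pass through Jensen's inequality. Le Ny, Feron and Dahleh [4] use it with information matrices to obtain scheduling lower bounds. Wang, Agrawal and Panagou [5, Thm. 4] combine it with a Lyapunov inequality for Kalman–Bucy filters with random sensing.

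In this paper we compare each sample path with the surrogate and take expectations only at the end. First, we prove one lemma on linear matrix inequalities with jumps. Second, we show that both surrogate errors satisfy its hypotheses. This recovers Theorems 1 and 2 and Corollary 1 of [1] in full.

The ingredients are classical. Comparing the Kalman update with an update at a prescribed gain is the Joseph identity [6], which was used for random measurement losses by Sinopoli et al. [7]. Expanding a Riccati difference with a signed quadratic remainder is standard; see [8, Prop. 4.3]. The backward vector comes from estimation–control duality [9], and the averaging step is the Mecke equation [10]. Our contribution is to combine them so that one short calculation handles both domains.

Section II fixes the model, and Section III recalls the surrogates. Section IV contains the proof, and Section V concludes.

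## II. Problem Setup

On a finite horizon $[0,T]$, the state obeys
$$d\mathbf x=A\mathbf x\,dt+\Sigma_w\,d\mathbf w,\qquad \mathbf x(0)\sim\mathcal N(\mathbf m_0,P_0),$$
where $\mathbf x\in\mathbb R^n$, $\mathbf w$ is a standard Wiener process and $P_0\succ0$. Sensor $j\in\{1,\dots,M\}$ observes $H_j\mathbf x$ in independent Gaussian noise of covariance $R_j\succ0$. It reports at the points of a Poisson process $N_j$ with rate $\lambda_j(t)\ge0$, and the $N_j$ are independent. We write
$$Q\triangleq\Sigma_w\Sigma_w^\top,\qquad S_j\triangleq H_j^\top R_j^{-1}H_j,\qquad N\triangleq\textstyle\sum_jN_j .$$

**Assumption 1.** The coefficients and rates are deterministic Borel functions of time, and $A$, $Q$, $\lambda_j$ and $\lambda_jS_j$ are integrable on $[0,T]$.

This holds automatically for constant matrices and the admissible schedules of [1], which are essentially bounded. Almost surely there are finitely many arrivals, at distinct positive times. Paths are right-continuous, and differential relations hold almost everywhere.

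### A. Background: Continuous-Discrete Kalman Filter

The filter covariance starts at $P(0)=P_0$ and satisfies
$$\dot P=AP+PA^\top+Q\quad\text{between arrivals},\tag{1}$$
$$P(\tau)=P(\tau^-)-g_j(P(\tau^-))\quad\text{at an arrival $\tau$ of sensor $j$}.\tag{2}$$
Here, for $X\succ0$,
$$V_j(X)\triangleq H_jXH_j^\top+R_j,\qquad K_j(X)\triangleq XH_j^\top V_j(X)^{-1},\qquad g_j(X)\triangleq K_j(X)H_jX .$$
For any gain $K$, completing the square gives the Joseph inequality
$$X-g_j(X)\preceq(I-KH_j)X(I-KH_j)^\top+KR_jK^\top,\tag{3}$$
with equality at $K=K_j(X)$. Indeed, the right side minus the left side equals $(K-K_j(X))V_j(X)(K-K_j(X))^\top$.

### B. Background: Poisson Arrivals

The pairs (arrival time, sensor index) form a Poisson process $\eta$ with finite intensity measure $\mu(du\times\{j\})=\lambda_j(u)\,du$. The Mecke equation [10, Thm. 4.1] states that, for measurable $h\ge0$,
$$\mathbb E\sum_{a\in\eta}h(a,\eta)=\int\mathbb E\,h(a,\eta\cup\{a\})\,\mu(da).$$
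For finite $\mu$, of total mass $m>0$, this is elementary. Given $N(T)=k$, the points are independent with law $\mu/m$, and $k\Pr[N(T)=k]=m\Pr[N(T)=k-1]$.

Now let $f(u)$ be a measurable function of $u$ and of the arrivals *strictly after* $u$. Inserting an arrival at time $u$ does not change $f(u)$. Treating positive and negative parts separately, we obtain
$$\mathbb E\int_0^tf\,(dN_j-\lambda_j\,du)=0\qquad\text{if}\quad\mathbb E\int_0^t|f|\,\lambda_j\,du<\infty.\tag{4}$$
Here $\int_0^tf\,dN_j$ is the sum of $f$ over the arrivals of sensor $j$ in $(0,t]$.

## III. Surrogate Dynamics

Both (1) and (2) preserve positive definiteness, the latter because $X-g_j(X)=(X^{-1}+S_j)^{-1}$. The information matrix $Y\triangleq P^{-1}$ therefore exists. Between arrivals, and at an arrival $\tau$ of sensor $j$, it satisfies
$$\dot Y=-YA-A^\top Y-YQY,\qquad Y(\tau)=Y(\tau^-)+S_j.\tag{5}$$

The information-form surrogate [1] and the covariance-form surrogate [2] replace the jumps by drifts:
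$$\dot Y_{\rm s}=-Y_{\rm s}A-A^\top Y_{\rm s}-Y_{\rm s}QY_{\rm s}+\sum_j\lambda_jS_j,\qquad Y_{\rm s}(0)=P_0^{-1},\tag{6}$$
$$\dot P_{\rm s}=AP_{\rm s}+P_{\rm s}A^\top+Q-\sum_j\lambda_jg_j(P_{\rm s}),\qquad P_{\rm s}(0)=P_0.\tag{7}$$
Each has a unique absolutely continuous solution on $[0,T]$, which is positive definite. The Appendix records this routine fact.

## IV. Theoretical Analysis

Throughout, Assumption 1 is in force, and
$$\bar Y(t)\triangleq\mathbb E[Y(t)\mid P(0)],\qquad\bar P(t)\triangleq\mathbb E[P(t)\mid P(0)].$$
The initial covariance may be random, provided it is independent of the arrivals. By conditioning on it, we may take it to be deterministic in all proofs.

### A. Schedule-wise Comparisons

The lemma concerns a matrix process that pays $G_j$ continuously at rate $\lambda_j$ and recovers at least $G_j$ at each arrival of sensor $j$.

**Lemma 1 (Compensated comparison).** *Let $B,F_j,G_j$ be deterministic Borel $n\times n$ matrix functions, with $G_j$ symmetric, $F_j$ bounded, and $B$ and $\lambda_jG_j$ integrable. Let $D$ be a symmetric matrix process with $D(0)=0$, absolutely continuous between arrivals and bounded above by a deterministic matrix function. Suppose that*
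$$\dot D\succeq BD+DB^\top-\sum_j\lambda_jG_j\quad\text{between arrivals},\tag{8}$$
$$D(\tau)\succeq F_jD(\tau^-)F_j^\top+G_j\quad\text{at each arrival $\tau$ of sensor $j$}.\tag{9}$$
*Then $D(t)$ is integrable and $\mathbb E\,D(t)\succeq0$ for every $t\in[0,T]$.*

*Proof.* Fix $t$ and $v\in\mathbb R^n$. Define $z$ backward from $z(t)=v$ by
$$\dot z=-B^\top z\ \text{ between arrivals},\qquad z(\tau^-)=F_j^\top z(\tau)\ \text{ at arrivals of sensor }j.$$
Then $z(u)$ depends only on the arrivals in $(u,t]$. Also $|z|\le c^{1+N(T)}$ for a constant $c$, so $\mathbb E\sup|z|^2<\infty$.

By (8), the scalar $z^\top Dz$ has derivative at least $-\sum_j\lambda_jz^\top G_jz$ between arrivals. By (9), it jumps by at least $z(\tau)^\top G_jz(\tau)$ at an arrival $\tau$ of sensor $j$. It starts at zero, so
$$v^\top D(t)v\ \ge\ \sum_j\int_0^tz^\top G_jz\,(dN_j-\lambda_j\,du).\tag{10}$$
By (4), the right side is integrable with mean zero. The left side is bounded above, so it is integrable with nonnegative mean. As $v$ is arbitrary, the claim follows. ∎

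Both comparisons are instances of this lemma.

**Theorem 1 ([1, Thm. 1]).** *For all $t\in[0,T]$, the means $\bar Y(t)$ and $\bar P(t)$ are finite, and*
$$\bar Y(t)\preceq Y_{\rm s}(t),\qquad\bar P(t)\preceq P_{\rm s}(t).$$

*Proof.* *(i) Information form.* Put $D\triangleq Y_{\rm s}-Y\preceq Y_{\rm s}$ and $B\triangleq-A^\top-Y_{\rm s}Q$. Subtracting (5) from (6) gives
$$\dot D=BD+DB^\top+DQD+\sum_j\lambda_jS_j,\qquad D(\tau)=D(\tau^-)-S_j .$$
Since $DQD\succeq0$, Lemma 1 applies with $F_j=I$ and $G_j=-S_j$.

*(ii) Covariance form.* Put $D\triangleq P_{\rm s}-P\preceq P_{\rm s}$ and
$$B\triangleq A,\qquad L_j\triangleq K_j(P_{\rm s}),\qquad F_j\triangleq I-L_jH_j,\qquad G_j\triangleq g_j(P_{\rm s}).$$
Subtracting (1) from (7) gives (8), with equality. Next apply (3) with the gain $L_j$, first to $P_{\rm s}$ and then to $P(\tau^-)$:
$$P_{\rm s}=F_jP_{\rm s}F_j^\top+L_jR_jL_j^\top+G_j,\tag{11}$$
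$$P(\tau)\preceq F_jP(\tau^-)F_j^\top+L_jR_jL_j^\top.\tag{12}$$
Subtracting (12) from (11) at time $\tau$ gives (9). The three terms on the right of (11) are positive semidefinite, and $P_{\rm s}$ is continuous and positive definite on $[0,T]$. Hence $F_j$ and $G_j$ are bounded, and Lemma 1 applies. ∎

### B. Deterministic Bracket and Objective Bounds

One more square carries the information comparison over to the covariance.

**Theorem 2 (Deterministic bracket; [1, Thm. 2]).** *For all $t\in[0,T]$,*
$$Y_{\rm s}(t)^{-1}\preceq\bar P(t)\preceq P_{\rm s}(t).$$

*Proof.* The upper bound is part of Theorem 1. For the lower bound, work at time $t$ and put $X\triangleq Y_{\rm s}^{-1}$. Since $Y=P^{-1}$,
$$0\preceq(X-P)Y(X-P)=XYX-2X+P.$$
Taking expectations and using $\bar Y\preceq Y_{\rm s}$ gives
$$\bar P\succeq2X-X\bar YX\succeq2X-XY_{\rm s}X=X.\qquad∎$$

For deterministic weights $W(t)\succeq0$ and $W_T\succeq0$, with $W$ measurable, the scheduling cost is
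$$J(P)\triangleq\int_0^T\operatorname{tr}\big(W(t)P(t)\big)\,dt+\operatorname{tr}\big(W_TP(T)\big).$$

**Corollary 1 (Performance bound; [1, Cor. 1]).**
$$J(Y_{\rm s}^{-1})\le\mathbb E[J(P)\mid P(0)]\le J(P_{\rm s}).$$

*Proof.* By Tonelli's theorem, the middle term is $J(\bar P)$. Since $J$ is monotone in the Loewner order, Theorem 2 applies. ∎

**Remark (Role of the Poisson assumption).** In part (i) of Theorem 1, $F_j=I$, so $z$ is deterministic and (4) requires only $\mathbb E\,N_j(t)=\int_0^t\lambda_j$ for all $t$. The lower bound of Theorem 2 therefore holds for (1)–(2) driven by any process of distinct arrivals with these mean counts. The mean $\bar P$ is still finite, because $P$ never exceeds the solution of (1) without updates.

The upper bound fails in that generality. Take $n=M=1$, $A=Q=0$ and $H_1=R_1=P_0=1$. Let a fair coin choose between no arrivals and Poisson arrivals of rate $2$, so that the mean rate is $1$. Then $\bar P(t)\ge\tfrac12$ for all $t$, whereas the solution of $\dot P_{\rm s}=-P_{\rm s}^2/(1+P_{\rm s})$ tends to $0$.

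## V. Conclusion

For independent Poisson arrivals at deterministic rates, both sides of the Choe–Han bracket come from the pathwise inequality (10). Along a suitable backward vector, each surrogate error dominates a compensated Poisson sum of mean zero. The two domains differ only in the choice of $B$, $F_j$ and $G_j$.

## Appendix

*Well-posedness of (6) and (7).* Both right sides are locally Lipschitz on the positive definite cone, with constants and local bounds that are integrable in time. For (6) this is immediate. For (7), the derivative of $X\mapsto(X^{-1}+S_j)^{-1}$ is $E\mapsto FEF^\top$, where $F=I-K_j(X)H_j$. The equality case of (3) gives $FXF^\top\preceq X$, so $\|F\|^2\le\|X\|\,\|X^{-1}\|$ uniformly in time. Unique local solutions therefore exist, and it suffices to keep them in a compact subset of the cone.

By variation of constants, the solution of $\dot X=CX+XC^\top+\Gamma$ with integrable $C$ and $\Gamma$ is monotone in $\Gamma$. When $\Gamma=0$ and $X(0)\succ0$, its eigenvalues are bounded below by a positive constant depending only on $X(0)$ and $\int\|C\|$.

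Dropping $-Y_{\rm s}QY_{\rm s}$ from (6) and $-\sum_j\lambda_jg_j(P_{\rm s})$ from (7) thus bounds both solutions above. For the lower bounds, each solution satisfies $\dot X\succeq CX+XC^\top$. For (6), take $C=-A^\top-\tfrac12Y_{\rm s}Q$, which is integrable by the upper bound. For (7), take $C=A-\tfrac12\big(\sum_j\lambda_j\big)I$ and use $g_j(X)\preceq X$. ∎
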